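# What the Weighted Strategy Gains from Smooth Drift: Tight Rates and a Separation from Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounting is often observed to outperform restarting in gradually drifting bandits, but regret bounds based on path length do not show this. Wang, Zhao and Zhou (2023) suggested that Hölder classes might reveal an advantage, and proposed choosing the discount factor adaptively. We determine what these two ideas achieve for linear bandits with orthogonal arms. For decaying rewards of Hölder smoothness $s>1$, their LB-WeightUCB algorithm with a longer memory has dynamic regret $\widetilde O(T^{(3s+1)/(5s+1)})$. On affine paths its regret is $\widetilde O(T^{3/5})$. Subtracting a known trend from the observations removes the decay assumption. In contrast, every scheme that restarts or interleaves undiscounted UCB learners, including MASTER, has regret $\Omega(T^{2/3})$ on a single affine instance. We also prove that both weighted rates are tight, even if the discount factors are chosen adaptively with full knowledge of the instance. So for every $s>1$, discounting is polynomially better than restarting and polynomially worse than the minimax rate. The proofs rest on one observation: under a falling trend, discounted UCB performs a multiplicative-weights update on the total age of each arm's data.

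## 1 INTRODUCTION

In a non-stationary linear bandit, arm $X_t$ has expected reward $X_t^\top\theta_t$, and the unknown parameter $\theta_t$ changes over $T$ rounds. The change is usually measured by the path length $P_T=\sum_t\|\theta_t-\theta_{t-1}\|_2$. An upper confidence bound (UCB) learner copes with it by discounting its data, keeping a window, or restarting.

Wang et al. (2023) simplified the weighted strategy and proved that their algorithm, LB-WeightUCB, has regret $\widetilde O(P_T^{1/4}T^{3/4})$ in fixed dimension. The restart-based MASTER algorithm (Wei and Luo, 2021) has the better guarantee $\widetilde O(P_T^{1/3}T^{2/3})$, yet it performed worse in their experiments with gradual drift. They suggested that path length is too coarse a measure and pointed to Sobolev or Hölder classes. They also proposed adaptive discount factors $\gamma_t\in[0,1]$ as a route to optimal regret.

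A bias–variance analysis cannot show such an advantage. A memory of length $H$ has bias of order $H/T$ even on a straight path, and stochastic error of order $H^{-1/2}$. Balancing the two gives $T^{2/3}$ for both strategies, however smooth the path is. To do better, one must understand UCB when its bias is much larger than its confidence width.

**Our Results.** We analyze this regime for orthogonal arms. Table 1 summarizes the results.

1. On decaying paths of smoothness $s>1$, LB-WeightUCB with a constant discount factor has regret $\widetilde O(T^{(3s+1)/(5s+1)})$. A fixed transformation of the rewards extends this to all paths of that smoothness.
2. No restart schedule for UCB beats $T^{2/3}$, even with arbitrarily many copies that may be paused and resumed.
3. No adaptive choice of discount factors improves the exponent in the first result.

The lower bounds use two arms and hold even when the schedule or the discount factors are chosen with knowledge of the instance.

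**Table 1.** Worst-case dynamic regret on decaying paths, up to logarithmic factors, for a fixed number of orthogonal arms. The path-length guarantees for these instances are $T^{3/4}$ for LB-WeightUCB and $T^{2/3}$ for MASTER.

| Policies | Hölder, $s>1$ | Affine | Source |
|---|---|---|---|
| UCB with the best restart scheme | $T^{2/3}$ | $T^{2/3}$ | Theorem 2 |
| UCB with the best constant discount | $T^{\frac{3s+1}{5s+1}}$ | $T^{3/5}$ | Theorems 1 and 3 |
| UCB with the best adaptive discounts | $T^{\frac{3s+1}{5s+1}}$ | $T^{3/5}$ | Theorems 1 and 3 |
| Unrestricted | $T^{\frac{s+1}{2s+1}}$ | $T^{1/2}$ | Known (Section 2) |

## 2 RELATED WORK

**Forgetting Strategies.** Discounted UCB is due to Kocsis and Szepesvári (2006) and was analyzed by Garivier and Moulines (2011). For linear bandits, Cheung et al. (2019), Russac et al. (2019) and Zhao et al. (2020) studied windows, weights and restarts, respectively. Zhao and Zhang (2021) corrected the exponent in these analyses to $3/4$. The journal version of the paper we build on (Wang et al., 2026) has the same exponent. Wei and Luo (2021) obtain the exponent $2/3$ for fixed arm sets, and Hu et al. (2026) obtain it for changing ones. These bounds do not improve with smoothness.

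**Smooth Drift.** The closest works are Jia et al. (2023) and Suk (2024). The first obtained the rate $T^{3/5}$ for $s=2$ and lower bounds for integer $s$. The second established the minimax rate $T^{(s+1)/(2s+1)}$ for all $s$. Their algorithms compare arms during dedicated exploration or elimination phases. Affine paths form a stationary linear model with features $(e_a,(t/T)e_a)$, so they admit regret $\widetilde O(\sqrt T)$ (Abbasi-Yadkori et al., 2011). We ask how much of this gain the weighted strategy can obtain.

**Trends.** That old observations of a decaying reward are optimistic is a basic fact in rotting bandits (Seznec et al., 2020). Qin and Russo (2022) showed that time effects shared by the arms can defeat optimistic policies. Our upper bound uses the logarithmic potential familiar from tracking the best expert (Herbster and Warmuth, 1998). To our knowledge, the link between this potential and discounted UCB is new, as are the resulting rates.

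## 3 WEIGHTED STRATEGY

### 3.1 Problem Setting

The arm set is $\{e_1,\dots,e_d\}$. In round $t$ the learner pulls $a_t\in[d]$ and observes
$$r_t=\theta_{t,a_t}+\eta_t,\qquad \theta_{t,a}=f_a(t/T),$$
where $\eta_t$ is conditionally $\sigma$-sub-Gaussian and $\sigma\in[0,1]$. The dynamic regret is
$$R_T=\sum_{t=1}^T\operatorname{gap}_{a_t}(t),\qquad \operatorname{gap}_a(t)=\max_b\theta_{t,b}-\theta_{t,a}.$$

For $1<s<\infty$, put $k=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the functions on $[0,1]$ satisfying
$$|f^{(j)}|\le1\quad(0\le j\le k),\qquad |f^{(k)}(x)-f^{(k)}(y)|\le|x-y|^{s-k}.$$
We write $\mathcal F_\infty$ for the affine functions with $|f|,|f'|\le1$. Define
$$e(s)=\frac{3s+1}{5s+1},\qquad e(\infty)=\frac35 .$$

**Assumption 1 (smoothness).** Every $f_a$ belongs to $\mathcal F_s$, where $s\in(1,\infty]$.

**Assumption 2 (decay).** Every $f_a$ satisfies $f_a'\le-1/4$.

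Throughout, $d$ and $s$ are fixed and $T$ is sufficiently large. The symbols $\widetilde O$ and $\lesssim$ hide powers of $\log T$ and constants depending on $d$ and $s$.

### 3.2 Algorithm and Regret Guarantee

**Estimator.** Given discount factors $\gamma_i\in[0,1]$, the sample from round $u<t$ has weight $w_{t,u}=\prod_{i=u+1}^{t-1}\gamma_i$ in round $t$. With sums taken over the rounds $u<t$ in which $a$ was pulled, define
$$N_a(t)=\sum w_{t,u},\qquad A_a(t)=\sum w_{t,u}(t-u),$$
$$\alpha_a(t)=\frac{A_a(t)}{N_a(t)},\qquad m_a(t)=\frac{\sum w_{t,u}\theta_{u,a}}{N_a(t)}.$$
These are the count, total age, mean age and noiseless average of the data of arm $a$. If $N_a(t)=0$, set $m_a(t)=\theta_{1,a}$.

**Upper Confidence Bounds.** On our arm set, LB-WeightUCB maximizes
$$U_a(t)=\frac{\sum w_{t,u}r_u}{\lambda+N_a(t)}+\frac{\beta_t}{\sqrt{\lambda+N_a(t)}}.\tag{1}$$
Ties go to the smallest index. We allow any $\lambda\in[1,d]$ and any radii, possibly data-dependent, such that
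$$30\rho\le\beta_t\le\bar\beta,\qquad \rho=\sqrt d+\sigma\sqrt{2\log(2dT^3)},\tag{2}$$
where $\bar\beta$ is polylogarithmic in $T$. The radius of Wang et al. (2023) satisfies (2) after multiplication by a constant.

**Lemma 1.** With probability at least $1-1/T$, for all $t$ and $a$,
$$\left|U_a(t)-m_a(t)-\frac{\beta_t}{\sqrt{\lambda+N_a(t)}}\right|\le\frac{\rho}{\sqrt{\lambda+N_a(t)}}.$$
This also holds for the policies of Sections 4 and 5.

Call this event $\mathcal E$. All later arguments are deterministic on $\mathcal E$.

Now take $\gamma_t\equiv\gamma=1-1/H$ for an integer $H\in[T^{2/3},2T^{4/5}]$, and put
$$D=\lceil5H\log T\rceil,\qquad \varepsilon=H^{-1/2}+(H/T)^{\min\{s,2\}},\qquad G_t=\frac1H\sum_aN_a(t)\operatorname{gap}_a(t-H).$$
The next lemma says that the total age of a good arm grows at a rate proportional to the learner's recent regret.

**Lemma 2.** Under Assumptions 1 and 2, on $\mathcal E$, every arm $b$ satisfies $1/4\le A_b(t)\le H^2$ for $t\ge D$. For $t>D$,
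$$\frac{H(H-1)}{T}\log\frac{A_b(t)}{A_b(t-1)}\ \ge\ \frac{G_t}{4}-4\operatorname{gap}_b(t-H)-\widetilde O(\varepsilon).$$

**Theorem 1.** Under Assumptions 1 and 2, LB-WeightUCB with $H=\lceil T^{2-2e(s)}\rceil$ satisfies
$$R_T=\widetilde O\big(T^{e(s)}\big)$$
with probability at least $1-1/T$.

For example, $s=2$ gives $H\approx T^{8/11}$ and regret $\widetilde O(T^{7/11})$. The learner can also create the decay itself.

**Corollary 1.** Under Assumption 1 alone, the same bound holds if the algorithm is given the tilted rewards $(r_t-2t/T)/4$.

Lemma 1 is proved in Appendix D, and the other results in Appendix A.

## 4 RESTART STRATEGY

### 4.1 Problem Setting

A *restart scheme* maintains any number of copies of undiscounted UCB. In each round it activates an existing copy or creates an empty one. The active copy selects an arm by (1), with weight one on its own samples and zero on all others, and records the result. The radii satisfy (2).

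The schedule may depend on the history, on randomness, and on the functions $f_a$. This covers periodic restarts, restarts triggered by a change detector, bandit-over-bandit tuning of the period, and MASTER with OFUL as its base learner.

All our lower bounds use two arms with means
$$f_1(x)=-x/2,\qquad f_2(x)=-x/2+h(x).\tag{3}$$

### 4.2 Regret Lower Bound

**Theorem 2.** On the affine instance (3) with $h\equiv(12T)^{-1/3}$, every restart scheme satisfies
$$R_T\ge T^{2/3}/400$$
with probability at least $1-1/T$.

The proof is in Appendix B. The instance satisfies Assumptions 1 and 2 for every $s$, and its best arm never changes. On the same instance, Theorem 1 gives regret $\widetilde O(T^{3/5})$. The exponent $2/3$ is attained by restarting every $T^{2/3}$ rounds, by the usual bias–variance bound.

## 5 ADAPTIVE WEIGHTS

### 5.1 Problem Setting

An *adaptive weighting* runs one learner (1), with radii satisfying (2), and chooses $\gamma_t\in[0,1]$ after observing $r_t$. The choice may depend on the history, on randomness, and on the functions $f_a$. This is the update proposed by Wang et al. (2023), with no restriction on how the factors are computed.

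### 5.2 Regret Lower Bound

**Theorem 3.** For every $s\in(1,\infty]$ and all sufficiently large $T$, there is a two-armed instance satisfying Assumptions 1 and 2 on which every adaptive weighting satisfies
$$R_T=\Omega\big(T^{e(s)}\big)$$
with probability at least $1-1/T$.

The proof is in Appendix C. For every finite $s>1$,
$$\frac{s+1}{2s+1}<\frac{3s+1}{5s+1}<\frac23,$$
so no rule for adapting $\gamma_t$ makes the weighted strategy minimax optimal on these classes.

**Remark 1.** Theorems 2 and 3 also apply to learners that use the tilt of Corollary 1. Instance (3) is the tilted image of $(0,4h)$, and $4h\in\mathcal F_s$ in each construction. They also apply to the unscaled radius of Wang et al. (2023), computed for unit noise. That radius is at least $\sqrt{2\log T}$, so it satisfies (2) for large $T$ when the actual noise level is $\sigma\le1/60$.

## 6 ANALYSIS FRAMEWORK

This section explains the rates informally. The proofs do not rely on it.

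Discounting multiplies all total ages by the same factor. A new sample has age zero, and as time passes $A_a$ grows at speed $N_a$. So for any discount factors,
$$\frac{\mathrm d}{\mathrm dt}\log\frac{A_2}{A_1}=\frac1{\alpha_2}-\frac1{\alpha_1}.\tag{4}$$

Suppose both means fall at speed $v\asymp1/T$ and arm 2 is better by $\Delta$. The average $m_a$ then exceeds the current mean by $v\alpha_a$. UCB keeps the indices nearly equal. Once the bonuses are below $\Delta$, this forces $v(\alpha_1-\alpha_2)\approx\Delta$, and (4) becomes
$$\frac{\mathrm d}{\mathrm dt}\log\frac{A_2}{A_1}\approx\frac{\Delta}{v\alpha^2},$$
where $\alpha$ is the mean age of the memory. This is multiplicative weights with learning rate $1/(v\alpha^2)$.

**Constant Discount.** Here $\alpha\approx H$, so the learning rate is constant and each change of the best arm costs about $vH^2$. A path of smoothness $s$ has $O(H^{1/(2s)})$ changes that matter at accuracy $H^{-1/2}$. Balancing their cost against $T/\sqrt H$ gives $T^{e(s)}$.

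**Restarts.** Without discounting, $\alpha$ keeps growing and the learning rates are summable. Starting from $\alpha\approx\Delta^{-2}$, the log-ratio moves by only $O(\Delta^3/v)$ in total. For $\Delta\approx v^{1/3}$, the worse arm therefore keeps a constant share of the pulls in every copy.

**Adaptive Weights.** A memory shorter than $\Delta^{-2}$ is held near balance by the bonuses. A longer memory moves away from balance at speed at most $\Delta^5/v$. No choice of discount factors avoids both limits.

## 7 CONCLUSION

For UCB with orthogonal arms, smoothness separates discounting from restarting. Discounting attains the exponent $(3s+1)/(5s+1)$, restarting stays at $2/3$, and adaptive discount factors give no further polynomial gain.

The lower bounds apply to linear bandits as a whole, since they hold on a special case. The upper bound is proved only for orthogonal arms, and its tuning uses $s$. We have not determined the rate of the untilted algorithm on non-monotone paths, beyond the lower bound of Theorem 3. The results are asymptotic, and we make no claim about the horizons used in experiments.

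## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- W. C. Cheung, D. Simchi-Levi and R. Zhu. Learning to optimize under non-stationarity. AISTATS, 2019.
- A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT, 2011.
- M. Herbster and M. Warmuth. Tracking the best expert. Machine Learning, 1998.
- Z. Hu, Y. Yao, J. Zhang and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- S. Jia, Q. Xie, N. Kallus and P. Frazier. Smooth non-stationary bandits. arXiv:2301.12366, 2023.
- L. Kocsis and C. Szepesvári. Discounted UCB. PASCAL Challenges Workshop, 2006.
- C. Qin and D. Russo. Adaptive experimentation in the presence of exogenous nonstationary variation. Preprint, 2022.
- Y. Russac, C. Vernade and O. Cappé. Weighted linear bandits for non-stationary environments. NeurIPS, 2019.
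- J. Seznec, P. Ménard, A. Lazaric and M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.
- J. Suk. Adaptive smooth non-stationary bandits. arXiv:2407.08654, 2024.
- J. Wang, P. Zhao and Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits. AISTATS, 2023.
- J. Wang, P. Zhao and Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
- P. Zhao and L. Zhang. Non-stationary linear bandits revisited. Preprint, 2021.
- P. Zhao, L. Zhang, Y. Jiang and Z.-H. Zhou. A simple approach for non-stationary linear bandits. AISTATS, 2020.

## A Analysis of LB-WeightUCB

We work on $\mathcal E$ and use $\gamma^H\ge1/4$ and $\gamma^D\le T^{-5}$. Put $v_a(t)=-f_a'(t/T)/T$, which lies in $[1/(4T),1/T]$. Taylor's theorem gives
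$$\theta_{u,a}=\theta_{t,a}+v_a(t)(t-u)+O\big((|t-u|/T)^{\min\{s,2\}}\big).\tag{5}$$
The remainder is $\widetilde O(\varepsilon)$ when $|t-u|\le D$.

### A.1 Proof of Lemma 2

**Step 1: counts stay positive.** In any $H$ consecutive rounds, some arm $a$ is pulled at least $H/d$ times. At its last such pull, $N_a\ge(H/d-1)/4\ge16d$. If some arm $b$ had $N_b\le d$ in that round, Lemma 1 and (2) would give
$$U_b\ge-1+\frac{\beta_t-\rho}{\sqrt{2d}}>1+\frac{\beta_t+\rho}{4\sqrt d}\ge U_a,$$
a contradiction. Hence $A_b(t)\ge N_b(t)\ge1/4$ for every $b$ and every $t>H$. Also $A_b(t)\le\sum_{j\ge1}j\gamma^{j-1}=H^2$.

**Step 2: the averages are nearly level.** We claim that for $t>D$ and all arms $a,b$,
$$m_b(t)\le m_a(t)+\frac{2\bar\beta+2}{\sqrt{N_a(t)}}.\tag{6}$$
By Assumption 2, $m_b$ is non-increasing in time. Let $u<t$ be the last pull of $a$. Then
$$m_b(t)\le m_b(u)\le U_b(u)\le U_a(u)\le m_a(u)+\frac{2\bar\beta}{\sqrt{\lambda+N_a(u)}}.$$
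Moreover, $m_a(t)=m_a(u+1)\ge m_a(u)-2/N_a(u+1)$. Since
$$\max\{1,N_a(t)\}\le N_a(u+1)\le\lambda+N_a(u),$$
inequality (6) follows.

**Step 3: good arms have young data.** Fix $t>D$ and omit it from the notation. Samples older than $D$ have total weight at most $HT^{-5}$, while $N_a\ge1/4$. Averaging (5), and applying it once more with $u=t-H$, gives
$$m_a=\theta_{t-H,a}+v_a(\alpha_a-H)+\widetilde O(\varepsilon).\tag{7}$$
Summing over all samples gives
$$\sum_aN_a\in[H/2,H],\qquad \sum_aN_a(\alpha_a-H)=\sum_{j=1}^{t-1}(j-H)\gamma^{j-1}=-H(t-1)\gamma^{t-1}\le0.\tag{8}$$

Let $\pi$ be the probability vector proportional to $(N_a/v_a)_a$. Then $N_a/(4H)\le\pi_a\le8N_a/H$, so $\sum_a\pi_a/\sqrt{N_a}\le8\sqrt{d/H}$. Average (6) over $a\sim\pi$ and substitute (7). By (8), $\sum_a\pi_av_a(\alpha_a-H)\le0$, and therefore
$$m_b\le\sum_a\pi_a\theta_{t-H,a}+\widetilde O(\varepsilon).$$
Applying (7) to arm $b$ now yields
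$$v_b(H-\alpha_b)\ge\sum_a\pi_a\operatorname{gap}_a(t-H)-\operatorname{gap}_b(t-H)-\widetilde O(\varepsilon).$$
The sum is at least $G_t/4$. Dividing by $Tv_b\in[1/4,1]$, we obtain
$$\frac{H-\alpha_b}{T}\ge\frac{G_t}4-4\operatorname{gap}_b(t-H)-\widetilde O(\varepsilon).\tag{9}$$

**Step 4: the multiplicative update.** By definition, $A_b(t)=\gamma A_b(t-1)+N_b(t)$. Thus $\alpha_b(t)>1$ and
$$\log\frac{A_b(t)}{A_b(t-1)}=\psi(\alpha_b(t))-\psi(H),\qquad \psi(x)=-\log(1-1/x).$$
The function $\psi$ is convex on $(1,\infty)$ and $\psi'(H)=-1/(H(H-1))$. The right side is therefore at least $(H-\alpha_b(t))/(H(H-1))$. Combining this with (9) proves the lemma. ∎

### A.2 Proof of Theorem 1

**Changes of the best arm.** For finite $s$, split $[0,1]$ into $\lceil\varepsilon^{-1/s}\rceil$ equal parts. On each part, every $f_a$ is within $\varepsilon$ of a polynomial of degree at most $k$. The upper envelope of $d$ such polynomials has at most $1+kd^2$ pieces. So $[T]$ splits into $M=O(\varepsilon^{-1/s})$ intervals, on each of which one fixed arm has gap at most $2\varepsilon$. For affine paths this holds with $M\le d$.

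Shift these intervals by $H$ and intersect them with $(D,T]$. On each, sum Lemma 2 for the corresponding arm. The logarithms telescope to at most $\log(4H^2)$, so
$$\sum_{t=D+1}^TG_t\lesssim\frac{MH^2}{T}+T\varepsilon.\tag{10}$$

**From $G_t$ to regret.** Expanding the counts and dropping nonnegative terms,
$$\sum_{t=D+1}^TG_t\ge\sum_{u=D}^{T-D}\sum_{j=1}^D\frac{\gamma^{j-1}}H\operatorname{gap}_{a_u}(u+j-H).$$
Let $b$ be optimal in round $u$. By (5),
$$\operatorname{gap}_{a_u}(u+j-H)\ge\operatorname{gap}_{a_u}(u)+\big(v_{a_u}(u)-v_b(u)\big)(j-H)-\widetilde O(\varepsilon).$$
The numbers $\gamma^{j-1}/H$, $j\ge1$, form a probability distribution with mean $H$. Truncation at $D$ changes its mass and first moment by $O(T^{-4})$. The linear term therefore cancels up to a negligible error, and the inner sum is at least $\operatorname{gap}_{a_u}(u)-\widetilde O(\varepsilon)$. So the right side of (10) also bounds the regret of rounds $D,\dots,T-D$.

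**Boundary rounds.** In any round $t$, let $a=a_t$ and let $b$ be optimal. Since $\theta_{t,b}\le m_b\le U_b\le U_a$,
$$\operatorname{gap}_a(t)\le m_a-\theta_{t,a}+\frac{2\bar\beta}{\sqrt{\lambda+N_a}}\lesssim\frac DT+\frac1{\sqrt{\lambda+N_a}}.$$
For $N_a\ge1$, the last step uses the negligible weight of samples older than $D$. For $N_a<1$, it uses $|m_a-\theta_{t,a}|\le2$.

Within a block of $H$ rounds, the $i$th pull of an arm has count at least $(i-1)/4$. The at most $2D$ boundary rounds therefore cost $\widetilde O(H^2/T+\sqrt H)$. Altogether,
$$R_T\lesssim MH^2/T+T\varepsilon.$$

**Tuning.** For finite $s$ we have $H\asymp T^{4s/(5s+1)}$. Since $(s+1)\min\{s,2\}\ge2s$, this gives $\varepsilon\asymp T^{-2s/(5s+1)}$ and $M=O(T^{2/(5s+1)})$. Both terms are then $O(T^{e(s)})$. For affine paths, $H\asymp T^{4/5}$ and $\varepsilon\asymp T^{-2/5}$, and both terms are $O(T^{3/5})$. ∎

**Proof of Corollary 1.** The tilted means $(f_a(x)-2x)/4$ belong to $\mathcal F_s$ and have derivatives in $[-3/4,-1/4]$. The noise is still $\sigma$-sub-Gaussian, and every gap is divided by four. Theorem 1 applies. ∎

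## B Analysis of Restart Schemes

### B.1 Tame Memories

In Appendices B and C we work on $\mathcal E$, with instance (3), where $|h|\le\Delta$ and $12\Delta^3T\le1$. The letters $a,b$ denote the two arms in either order. Put
$$v=\frac1{2T},\qquad n=\Delta^{-2},\qquad \delta=\frac{2\Delta}v=4\Delta T.$$
Then $n\ge4$ and $\delta\le n/3$.

A *memory* is a set of samples from distinct rounds, with weights in $[0,1]$. Let $\tau_a$ be the weighted mean of the rounds in which it sampled $a$. At any real time $x$ no earlier than its last sample, its ages are $\alpha_a=x-\tau_a$ and $A_a=N_a\alpha_a$.

For a given count, total age is smallest when the ages $0,1,2,\dots$ are filled in order. Hence $A_a\ge N_a(N_a-1)/2$, and
$$\alpha_a\ge N_a/3\qquad\text{whenever }N_a\ge3.\tag{11}$$

If a memory selects $a$ in round $t$, Lemma 1 gives
$$m_b-m_a\le\frac{\beta_t+\rho}{\sqrt{\lambda+N_a}}-\frac{\beta_t-\rho}{\sqrt{\lambda+N_b}}.\tag{12}$$
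If both counts are positive, the form of (3) gives
$$v(\tau_a-\tau_b)\le2\Delta+m_b-m_a.\tag{13}$$

Call a memory *$a$-tame* if $N_b>0$ and at least one of the following holds:

- (i) $N_a\le10N_b$;
- (ii) $\tau_a\le\tau_b$;
- (iii) $N_a\ge n$ and $\tau_a\le\tau_b+\delta$.

This property does not depend on the time $x$.

**Lemma 3.** If a memory of total weight at least one selects $a$, it is $a$-tame. If all its weights equal one, it remains $a$-tame after the new sample is added.

*Proof.* If $N_a<9N_b$, both claims follow from (i), using $N_b\ge1$ for the second.

Otherwise $N_a\ge0.9$. Since $\lambda\le2$,
$$\frac{\lambda+N_a}{\lambda+N_b}\ge\frac{2.9}{2.1}>1.17^2.$$
As $\beta_t\ge30\rho$ and $\rho\ge\sqrt2$, inequality (12) gives $m_b-m_a\le-3/\sqrt{2+N_b}$. The left side is at least $-2$, so $N_b>0$ and (13) applies.

With unit weights, adding the new sample raises $v\tau_a$ by at most $vT/(N_a+1)\le1/(2\sqrt{2+N_b})$. So in both situations,
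$$v(\tau_a-\tau_b)\le2\Delta-\frac{2.5}{\sqrt{2+N_b}}.$$
If (ii) fails, the right side is positive, so $2+N_b>1.5n$. Then $N_a\ge N_b\ge n$, and (iii) holds. ∎

**Lemma 4.** Fix an $a$-tame memory. At times with $A_b>0$, put $Q_a=\max\{10,A_a/A_b\}$. Then, almost everywhere,
$$\frac{\mathrm d}{\mathrm dx}\log Q_a\le\frac{\delta}{\alpha_a^2}\mathbf 1\{N_a\ge n\}\le\zeta,\qquad \zeta:=\frac{9\delta}{n^2}=36\Delta^5T.$$
Moreover, $N_a\le2Q_aN_b$ at every time strictly after the last sample.

*Proof.* The derivative of $\log(A_a/A_b)$ is $(\alpha_b-\alpha_a)/(\alpha_a\alpha_b)$. Suppose it is positive and $A_a/A_b>10$. Then $\alpha_b>\alpha_a$ and $N_a/N_b>10$, so (i) and (ii) fail. Condition (iii) gives the first inequality, and (11) gives the second.

The last claim is immediate under (i). Otherwise, write $N_a/N_b=(A_a/A_b)(\alpha_b/\alpha_a)$. Under (ii) or (iii), the second factor is at most $1+3\delta/n\le2$. ∎

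### B.2 Proof of Theorem 2

Here $\Delta=(12T)^{-1/3}$, so $\delta/n=1/3$. Fix one copy. Its first pull is arm 1, by the tie rule. Its second pull, if there is one, is arm 2, by Lemma 3.

From then on its memory is always $2$-tame. After a pull of arm 2, this follows from Lemma 3. A pull of arm 1 increases $N_1$ and $\tau_1$, which preserves each of (i)–(iii).

Follow the copy in real time, including its pauses. New samples have age zero, so $A_1$ and $A_2$ are continuous and non-decreasing. At the second pull, $Q_2=10$. Whenever $N_2\ge n$, inequality (11) gives $\alpha_2^2\ge A_2/3$ and $A_2\ge n^2/3$. Since $A_2'/A_2=1/\alpha_2$, Lemma 4 yields
$$(\log Q_2)'\le\sqrt3\,\delta\,A_2^{-3/2}A_2'\,\mathbf 1\{A_2\ge n^2/3\}.$$
Integrating, at all times
$$\log\frac{Q_2}{10}\le\sqrt3\,\delta\int_{n^2/3}^\infty y^{-3/2}\,\mathrm dy=\frac{6\delta}n=2.$$

By Lemma 4, the final counts of the copy satisfy $N_2\le20e^2N_1\le148N_1$. This also holds for a copy used only once. Summing over copies, arm 1 is pulled at least $T/149$ times. Hence $R_T\ge\Delta T/149\ge T^{2/3}/400$. ∎

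## C Analysis of Adaptive Weightings

In every round $t\ge2$ the newest sample has weight one, so Lemma 3 applies. Write $Q_a(t)$ for the value of $Q_a$ for the memory of round $t$, evaluated at time $t$.

### C.1 Imbalance Grows Slowly

**Lemma 5.** If $a$ is pulled in rounds $2\le u<t$, then $Q_a(t)\le Q_a(u)e^{\zeta(t-u)}$. If different arms are pulled in rounds $u\ge2$ and $u+1$, then in one of these rounds the pulled arm has $Q=10$.

*Proof.* For the first claim, it suffices to treat consecutive pulls of $a$.

Suppose $t=u+1$. The memory of round $t$ is $a$-tame, so $\gamma_u>0$. Evaluated at time $u$, its total ages are $\gamma_uA_a(u)$ and $\gamma_uA_b(u)$, because its newest sample then has age zero. Apply Lemma 4 to this memory on $[u,t]$.

Suppose $t>u+1$. The samples before round $u$ form a scalar multiple of the memory of round $u$, which is $a$-tame. By Lemma 4, their contribution to $A_a(t)$ is at most $Q_a(u)e^{\zeta(t-u)}$ times their contribution to $A_b(t)$. The remaining samples add $w_{t,u}(t-u)$ to $A_a(t)$. They add at least $w_{t,u+1}(t-u-1)$ to $A_b(t)$, which is at least half as much. The claim follows since $Q_a(u)\ge10$.

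For the second claim, let $a$ be pulled in round $u$ and $b$ in round $u+1$. If $Q_a(u)>10$, then
$$A_b(u+1)=\gamma_u\big(A_b(u)+N_b(u)\big)\le2\gamma_uA_b(u)\le\gamma_uA_a(u)\le A_a(u+1).$$
Thus $Q_b(u+1)=10$. ∎

Lemmas 3–5 and the inequality $20e<55$ give the following consequence.

> **(★)** If $a$ is pulled in round $u\ge2$ with $Q_a(u)=10$, then $N_a(t)\le55N_b(t)$ at every pull of $a$ in $[u,u+1/\zeta]$.

### C.2 From Weighted Counts to Pulls

A large weighted count might consist entirely of old samples. The next lemma shows that the falling trend still forces new pulls. Let $\kappa=10^{-6}$.

**Lemma 6.** Fix $c>0$, and let $J=[t_0,t_0+2L-1]\subseteq[2,T]$ with $L\ge T^{2/3+c}$. Suppose $N_a(t)\le55N_b(t)$ at every pull of $a$ in $J$. For large $T$, arm $b$ is pulled more than $\kappa L/2$ times in $J$.

*Proof.* Suppose not.

**Step 1: good rounds.** Call $t\in J$ *good* if every window $[u,t]\subseteq J$ contains at most $\kappa(t-u+1)$ pulls of $b$. We count bad rounds by the standard covering argument for maximal inequalities. Take the last bad round, remove a window that witnesses it, and repeat to the left. The removed windows are disjoint, cover all bad rounds, and have total length at most $L/2$. So at least $L/2$ rounds $t\ge t_0+L$ are good.

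Fix such a round. Arm $a$ is pulled in rounds $t-1$ and $t$. Put $\Pi_t=\prod_{i=t_0}^{t-1}\gamma_i$ and write
$$N_a(t)=\Pi_tN_a(t_0)+y_a,\qquad N_b(t)=\Pi_tN_b(t_0)+y_b.$$
The weights on $[t_0,t-1]$ are at least $\Pi_t$. They are also a nonnegative combination of indicators of windows $[u,t-1]\subseteq J$. In each such window, the fraction of pulls of $b$ is at most $2\kappa$. Hence
$$y_b\le4\kappa y_a,\qquad y_a\ge\max\{1,\Pi_tL/2\}.$$
From $y_a\le N_a(t)\le55N_b(t)$ we get $y_a\le110\,\Pi_tN_b(t_0)$. It follows that
$$\Pi_t\ge\frac1{110T},\qquad N_b(t_0)\ge\frac L{220},\qquad N_b(t)\le2\Pi_tN_b(t_0).\tag{14}$$

Group these good rounds by $\lfloor\log_2(1/\Pi_t)\rfloor$. There are $O(\log T)$ groups. At the last round of a group, all its earlier rounds have weight at least $1/2$. We may therefore fix a good round $t\ge t_0+L$ with $N_a(t)=\Omega(L/\log T)$.

**Step 2: mean sampling times are close.** At this round, (12) and (13) give
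$$\tau_a(t)-\tau_b(t)\le\delta+\widetilde O(T/\sqrt L)=o(L),\tag{15}$$
since $\delta=O(T^{2/3})$ and $L\ge T^{2/3+c}$.

Let $u$ be the last pull of $b$ before $t_0$. By (14), both $N_b(u)$ and $N_b(u+1)$ are $\Omega(L)$, and $\gamma_i>0$ for $u\le i<t_0$. Lemma 3 gives $N_a(u)>0$. Applying (12) and (13) with the arms exchanged shows that $\tau_b(u)-\tau_a(u)\le o(L)$. The pull in round $u$ raises $\tau_b$ by $O(T/L)$, and $\tau_a$ never decreases. Therefore
$$\tau_b(t_0)-\tau_a(t_0)\le o(L).\tag{16}$$

**Step 3: the pulls move them apart.** Put $\alpha=t_0-\tau_b(t_0)$ and $\phi=y_a/N_a(t)$. By (11) and (14),
$$\alpha\ge\frac{N_b(t_0)}3\ge\frac L{660},\qquad \phi\ge\frac{\Pi_tL/2}{110\,\Pi_tN_b(t_0)},\qquad\text{so}\quad\phi\alpha\ge\frac L{660}.$$
The new samples of $a$ were taken no earlier than $t_0$. By (16),
$$\tau_a(t)\ge(1-\phi)\tau_a(t_0)+\phi t_0\ge\tau_b(t_0)+\phi\alpha-o(L).$$
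For arm $b$, we have $y_b/N_b(t)\le220\kappa\phi$ and $\alpha+2L\le1321\alpha$. Thus
$$\tau_b(t)\le\tau_b(t_0)+\frac{y_b}{N_b(t)}(\alpha+2L)\le\tau_b(t_0)+\frac{\phi\alpha}2.$$
Subtracting gives $\tau_a(t)-\tau_b(t)\ge L/1320-o(L)$, which contradicts (15). ∎

### C.3 Proof of Theorem 3

**Affine paths.** Take $h\equiv\Delta=T^{-2/5}/10$. Then $12\Delta^3T\le1$ and $\zeta T\le1$. Round 1 pulls arm 1, and round 2 pulls arm 2 with $Q_2(2)=10$. By (★), every pull of arm 2 has $N_2\le55N_1$. Lemma 6 with $t_0=2$ and $L=\lfloor(T-1)/2\rfloor$ shows that arm 1 is pulled $\Omega(T)$ times. Hence $R_T=\Omega(T^{3/5})$.

**Finite smoothness.** Set
$$\Delta=\tfrac1{10}T^{-\frac{2s}{5s+1}},\qquad \ell=12\Big\lceil T^{\frac{5s-1}{5s+1}}\Big\rceil,\qquad \omega=\frac{2\pi T}\ell,\qquad h(x)=\Delta\sin(\omega x).$$
Since $\omega\le T^{2/(5s+1)}$, the derivatives of $h$ up to order $k$ are bounded by $1/10$. The Hölder constant of $h^{(k)}$ is at most $2\Delta\omega^s\le1/5$. So (3) satisfies Assumptions 1 and 2, and $4h\in\mathcal F_s$. We also have $12\Delta^3T\le1$ and
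$$2\ell\zeta=72\Delta^5T\ell\le72\cdot24\cdot10^{-5}<1.$$
Finally, $s>1$ implies $(5s-1)/(5s+1)>2/3$, so Lemma 6 applies with $L=\ell/6$.

Divide time into cycles of $\ell$ rounds. For each arm, every cycle contains $\ell/3$ consecutive rounds in which that arm has gap at least $\Delta/2$. Discard the first cycle and group the remaining complete cycles into disjoint consecutive pairs. For each pair there are two cases.

- *Only one arm is pulled in its first cycle.* That cycle has regret at least $\Delta\ell/6$.
- *Both arms are pulled in its first cycle.* By Lemma 5, some arm $a$ is pulled there with $Q_a=10$. By (★), every pull of $a$ in the second cycle has $N_a\le55N_b$. Apply Lemma 6 to the $\ell/3$ rounds of the second cycle in which $b$ has gap at least $\Delta/2$. These rounds have regret at least $\kappa\Delta\ell/24$.

There are $\Omega(T/\ell)$ pairs, so $R_T=\Omega(\Delta T)=\Omega(T^{e(s)})$. ∎

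## D Technical Lemma

**Proof of Lemma 1.** Fix an arm $a$, a round $u$, and an integer $j\le T$. Consider the first $j$ pulls of $a$ from round $u$ onward, or all of them if there are fewer. For a restart scheme, count only pulls by the copy active in round $u$.

These rounds are selected predictably. By the sub-Gaussian martingale inequality, their noise sum is at most $\sigma\sqrt{2j\log(2dT^3)}$ in absolute value, except with probability $1/(dT^3)$. A union bound covers all $dT^2$ triples with probability at least $1-1/T$.

For a weighted learner, $w_{t,u}$ is non-decreasing in $u$ and ends at one. It is therefore a convex combination of indicators of windows ending at $t-1$. Applying the preceding bound to each window, and then Jensen's inequality, gives
$$\Big|\sum_{u<t:\,a_u=a}w_{t,u}\eta_u\Big|\le\sigma\sqrt{2N_a(t)\log(2dT^3)}.$$
For an undiscounted copy, the same bound follows by starting at its first round.

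Finally,
$$U_a-m_a-\frac{\beta_t}{\sqrt{\lambda+N_a}}=\frac{\sum w_{t,u}\eta_u-\lambda m_a}{\lambda+N_a}.$$
Since $|m_a|\le1$ and $\lambda\le d$, the right side is at most $\rho/\sqrt{\lambda+N_a}$ in absolute value. ∎
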